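# Strong Solutions of Langevin Differential Inclusions by a Single Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin dynamics for a nonsmooth loss take the form of a stochastic differential inclusion whose drift jumps across hypersurfaces. Difonzo, Kungurtsev and Mareček showed that such an inclusion has a strong solution, which is unique when the drift is the Clarke subdifferential of a tame function. Their argument relies on a change of variables that removes the jumps. We give a short direct proof. After truncation, the ordinary Picard map of the discontinuous equation is a contraction in an exponentially weighted $L^1$ norm. The one stochastic estimate required follows from Itô's formula applied to an explicit function of two variables. The hypersurfaces need only be $C^2$, and they may cross.

## 1. Introduction

This note concerns the stochastic differential inclusion

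$$
dX_t\in -F(X_t)\,dt+\sqrt{2\sigma}\,dB_t, \tag{1}
$$

where $\sigma>0$, $B$ is an $n$-dimensional Brownian motion, and $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is Lipschitz away from an exceptional set $\Theta$. In machine learning, $F$ is typically the Clarke subdifferential $\partial^c f$ of a loss built from absolute values and ReLU activations.

Difonzo, Kungurtsev and Mareček (2022) consider bounded, upper semicontinuous, piecewise Lipschitz maps $F$ with compact convex values, for which $\Theta$ is a $C^3$ hypersurface of positive reach. Their main theorem on (1), stated as Corollary 13 and Theorem 15, has three parts. A strong solution exists. Each piecewise Lipschitz selection of $F$ determines exactly one strong solution. If $F=\partial^c f$ with $f$ tame, the solution is unique. We prove all three statements under weaker hypotheses. Their separate results on the Fokker–Planck equation and the free energy are not treated here.

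The idea is simple. Two paths at distance at most $R_t$ can be separated by $\Theta$ only when they lie within $R_t$ of it. We bound the time spent in such a layer when its width $R_t$ is random, adapted and increasing. This bound takes the place of the Lipschitz condition in the textbook fixed point argument.

Section 2 fixes the definitions and reduces the geometry to one inequality. Section 3 proves the layer estimate and deduces the main result, Theorem 10. Section 4 gives two examples, and Section 5 discusses the scope of the method.

### 1.1 Related Work

The general theory of stochastic differential inclusions is presented in Kisielewicz (2013). Difonzo et al. (2022) pass from (1) to an equation by the Steiner selection, as we do. They then invoke Leobacher and Szölgyenyi (2017, Theorem 3.21), where the real difficulty lies.

That theorem is proved by constructing a transformation in a tubular neighbourhood of $\Theta$ and inverting it globally. One must also extend Itô's formula to maps that are not $C^2$, and check that the transformed coefficients are Lipschitz. Müller-Gronbach, Rauhögger and Yaroslavtseva (2025, Remark 6) point out gaps in the Itô step and give a complete proof for orientable $C^4$ hypersurfaces. Both versions require the jump of the drift to be $C^3$ along $\Theta$, which need not hold for a piecewise Lipschitz selection.

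A second route goes through the theorem of Zvonkin (1974) and Veretennikov (1981) on bounded measurable drifts. After selection and localization it also yields Theorem 10, so our contribution is the proof rather than the statement. That route rests on regularity theory for parabolic equations, even in the streamlined form of Fedrizzi and Flandoli (2011). The alternative of Davie (2007) rests on delicate moment bounds for Brownian averages. Champagnat and Jabin (2018) compare solutions directly, but under Sobolev-type hypotheses, and a drift that jumps across a hypersurface is not in $W^{1,1}_{\rm loc}$.

Two lines of work are closest to ours. First, Wei, Hu, Lv and Yuan (2026) construct strong solutions by direct Picard iteration for Hölder continuous drifts, using stochastic sewing. Second, occupation times near $\Theta$ are used in the error analysis of the Euler scheme. Leobacher and Szölgyenyi (2018, Theorem 2.7) treat layers of deterministic width. Müller-Gronbach et al. (2025) estimate the time during which the scheme and its last grid value lie on different sides of $\Theta$. In those two papers the occupation bound supplements the transformation. Allowing an adapted increasing width makes the transformation unnecessary, and we have not found this step in the literature.

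The other ingredients are classical. Successive approximation for stochastic equations is due to Itô (1951), and the exponential weight to Bielecki (1956). Bounding an occupation time by applying Itô's formula to a smoothed absolute value is the idea behind Tanaka's formula.

## 2. Piecewise Lipschitz maps and the exceptional set

Fix a filtered probability space satisfying the usual conditions, a Brownian motion $B$ for its filtration, and an $\mathcal F_0$-measurable initial value $X_0$. No moments of $X_0$ are assumed. For processes, "a.e." refers to $dt\otimes d\mathbb P$, and we identify drifts that agree a.e. For a progressively measurable $u$ with locally integrable paths, put

$$
X^u_t=X_0+\int_0^t u_s\,ds+\sqrt{2\sigma}\,B_t .
$$

**Definition 1.** A *solution* of (1) is a process $X^u$ with $u_t\in-F(X^u_t)$ a.e. It is *strong* if it is adapted to the augmented filtration generated by $X_0$ and $B$. It is *unique* if every solution is indistinguishable from it.

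Throughout, $F$ has nonempty compact convex values, and $\rho_H$ denotes the Hausdorff distance. A function $\mu$ is identified with the map $x\mapsto\{\mu(x)\}$. We say that $F$ has *linear growth* if there is a $c$ such that $|p|\le c(1+|x|)$ whenever $p\in F(x)$.

**Definition 2.** An *exceptional set* is a locally finite union $\Theta$ of embedded $C^2$ hypersurfaces, each closed in $\mathbb R^n$. The map $F$ is *piecewise Lipschitz* with exceptional set $\Theta$ if, for some $L$,

$$
\rho_H(F(x),F(y))\le L|x-y|\qquad\text{whenever the segment }[x,y]\text{ misses }\Theta. \tag{2}
$$

From now on $\Theta$ is fixed, and "piecewise Lipschitz" refers to this set. Note that $\Theta$ is closed.

**Remark 3.** This setting contains that of Difonzo et al. (2022, Section 3.1). A hypersurface of positive reach is closed, since each point of its closure has a nearest point in it. A Lipschitz bound on $\mathbb R^n\setminus\Theta$, for either the Euclidean or the intrinsic metric, implies (2). A bounded map has linear growth.

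Call $g\in C^2(\mathbb R^n)$ a *defining function* if

$$
\inf|\nabla g|>0,\qquad \sup|\nabla g|\le1,\qquad \sup|\Delta g|<\infty .
$$

**Lemma 4.**

(a) Every bounded part of $\Theta$ is covered by the zero sets of finitely many defining functions.

(b) Let $\mu:\mathbb R^n\to\mathbb R^n$ be piecewise Lipschitz with linear growth. For $N\in\mathbb N$, put

$$
b_N(x)=-\min\{1,(N+1-|x|)_+\}\,\mu(x).
$$

Then $b_N$ is bounded, and there are a constant $C$ and defining functions $g_1,\dots,g_m$ such that

$$
|b_N(x)-b_N(y)|\le C|x-y|+C\sum_{i=1}^m\mathbf 1\{|g_i(x)|\le|x-y|\}\qquad\text{for all }x,y. \tag{3}
$$

*Proof.* (a) Near each of its points, and after a permutation of coordinates, a $C^2$ hypersurface is a graph $x_n=\phi(x_1,\dots,x_{n-1})$. Using a cutoff, we may take $\phi\in C^2_c(\mathbb R^{n-1})$. A small positive multiple of $x_n-\phi$ is then a defining function. Compactness gives a finite cover.

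(b) Let $D=\{|x|\le N+2\}$ and $M=\sup_D|\mu|$, so that $|b_N|\le M$. Put $C=L+2M$, and choose $g_1,\dots,g_m$ whose zero sets cover $\Theta\cap D$.

Inequality (3) is clear if $|x-y|\ge1$, or if both $|x|,|y|\ge N+1$. Otherwise $[x,y]\subset D$. If this segment misses $\Theta$, the left side of (3) is at most $(L+M)|x-y|$. If it meets $\Theta$ at a point $p$, then $g_i(p)=0$ for some $i$. Hence $|g_i(x)|\le|x-p|\le|x-y|$, and the right side of (3) is at least $2M$. ∎

## 3. Existence and Uniqueness by Contraction

For $k\ge1$ we use the norm

$$
\|w\|_k=\mathbb E\int_0^\infty e^{-k^2t}\,|w_t|\,dt .
$$

By Fubini's theorem, the process $R_t=\int_0^t|w_s|\,ds$ satisfies

$$
\|R\|_k=k^{-2}\|w\|_k. \tag{4}
$$

This controls the first term in (3). The next lemma controls the second.

### 3.1 Time spent in a widening layer

**Lemma 5.** Let $g$ be a defining function and let $M\ge0$. There is a constant $K=K(g,M,\sigma)$ with the following property. If $u$ and $w$ are progressively measurable, $|u|\le M$, $w$ is bounded, and $R_t=\int_0^t|w_s|\,ds$, then

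$$
\big\|\mathbf 1\{|g(X^u)|\le R\}\big\|_k\le\frac Kk\,\|w\|_k\qquad\text{for all }k\ge1 .
$$

*Proof.* For $z\in\mathbb R$ and $r>0$, define the smooth function

$$
V(z,r)=r\,e^{-kq},\qquad q=\sqrt{z^2+r^2}.
$$

Then $0\le V\le r$, $\ |V_z|\le kr$, and $V_r=e^{-kq}(1-kr^2/q)\le1$. Using $1-kq\le e^{-kq}\le1$, we also get

$$
V_{zz}=e^{-kq}\,\frac{k^2rz^2}{q^2}-e^{-kq}\,\frac{kr^3}{q^3}
\le k^2r-\frac{kr^3}{q^3}
\le k^2r-\frac k3\,\mathbf 1\{|z|\le r\}.
$$

The last step holds because $(r/q)^3\ge2^{-3/2}>1/3$ when $|z|\le r$.

Put $A=M+\sigma\sup|\Delta g|$ and $a=\sigma\inf|\nabla g|^2>0$. The process $Z=g(X^u)$ satisfies

$$
dZ_t=\beta_t\,dt+\sqrt{2\sigma}\,\nabla g(X^u_t)\cdot dB_t,\qquad|\beta_t|\le A .
$$

Fix $\varepsilon>0$ and let $Y_t=e^{-k^2t}\,V(Z_t,R_t+\varepsilon)$. By Itô's formula, the drift of $Y$ is $e^{-k^2t}$ times

$$
\begin{aligned}
&-k^2V+|w_t|\,V_r+\beta_tV_z+\sigma|\nabla g(X^u_t)|^2\,V_{zz}\\
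&\qquad\le|w_t|+(A+\sigma)k^2(R_t+\varepsilon)-\frac{ak}3\,\mathbf 1\{|Z_t|\le R_t\}.
\end{aligned}
$$

The stochastic integral in $Y$ has mean zero, because its integrand is bounded on bounded time intervals. Moreover $Y_0\le\varepsilon$ and $Y_T\ge0$. Take expectations on $[0,T]$, and let $\varepsilon\to0$ and then $T\to\infty$. With (4), this gives

$$
\frac{ak}3\,\big\|\mathbf 1\{|Z|\le R\}\big\|_k\le\|w\|_k+(A+\sigma)k^2\|R\|_k=(1+A+\sigma)\|w\|_k .
$$

So we may take $K=3(1+A+\sigma)/a$. ∎

The case $w=0$ shows that the values of the drift on $\Theta$ do not matter.

**Corollary 6.** If $F$ has linear growth, every solution $X$ of (1) satisfies $X_t\notin\Theta$ a.e.

*Proof.* Write $X=X^u$ and let $\tau=\inf\{t:|X_t|\ge N\}$. The process $u'=u\mathbf 1_{[0,\tau)}$ is bounded, and $X^{u'}=X$ up to time $\tau$. Lemma 5 with $w=0$ gives $g(X^{u'}_t)\ne0$ a.e. for each defining function $g$. By Lemma 4(a), $X_t\notin\Theta$ a.e. on $\{t<\tau\}$. Now let $N\to\infty$. ∎

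### 3.2 The Picard map

**Theorem 7.** Let $\mu:\mathbb R^n\to\mathbb R^n$ be piecewise Lipschitz with linear growth. Then

$$
dX_t=-\mu(X_t)\,dt+\sqrt{2\sigma}\,dB_t \tag{5}
$$

has a unique solution, and this solution is strong.

*Proof.* By Corollary 6, setting $\mu=0$ on $\Theta$ does not change the set of solutions. After this change $\mu$ is Borel, since it is continuous on the open set $\mathbb R^n\setminus\Theta$.

*Contraction.* Fix $N$, take $b_N$ from Lemma 4, and put $M=\sup|b_N|$. Let $\mathcal U_N$ be the set of progressively measurable $u$ with $|u|\le M$. It is complete for $\|\cdot\|_k$, being a closed subset of an $L^1$ space, and $u\mapsto b_N(X^u)$ maps it into itself.

For $u,v\in\mathcal U_N$ we have $|X^u_t-X^v_t|\le R_t:=\int_0^t|u_s-v_s|\,ds$. Let $K_i$ be the constant of Lemma 5 for $g_i$. By (3), (4) and Lemma 5,

$$
\|b_N(X^u)-b_N(X^v)\|_k\le C\Big(\frac1{k^2}+\frac{K_1+\dots+K_m}{k}\Big)\|u-v\|_k\le\frac12\|u-v\|_k \tag{6}
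$$

once $k$ is large. It remains to remove the truncation.

*Uniqueness.* Call $X^u$ an *$N$-solution* if $u_t=-\mu(X^u_t)$ a.e. on $\{|X^u_t|<N\}$. Let $X^u$ and $X^v$ be $N$-solutions, and let $\tau$ be the first time that either has norm at least $N$. The processes $u'=u\mathbf 1_{[0,\tau)}$ and $v'=v\mathbf 1_{[0,\tau)}$ lie in $\mathcal U_N$, and

$$
|u'-v'|\le|b_N(X^{u'})-b_N(X^{v'})|\quad\text{a.e.}
$$

Indeed, equality holds before $\tau$, and the left side vanishes from then on. By (6), $u'=v'$ a.e., so $X^u=X^v$ up to time $\tau$. A solution of (5) is an $N$-solution for every $N$, and uniqueness follows.

*Existence.* Work in the augmented filtration of $X_0$ and $B$. By (6) and Banach's fixed point theorem, for each $N$ there is a continuous adapted process $X^{(N)}$ with

$$
X^{(N)}_t=X_0+\int_0^tb_N(X^{(N)}_s)\,ds+\sqrt{2\sigma}\,B_t .
$$

Since $|b_N(x)|\le c(1+|x|)$ for all $N$, Gronwall's inequality gives, path by path,

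$$
\sup_{t\le T}|X^{(N)}_t|\le S_T:=\Big(|X_0|+cT+\sqrt{2\sigma}\,\sup_{t\le T}|B_t|\Big)e^{cT}<\infty .
$$

For $N'\ge N$, both $X^{(N)}$ and $X^{(N')}$ are $N$-solutions. On the event $\{S_T<N\}$ they therefore coincide on $[0,T]$ and satisfy (5) there. Hence $X=\lim_NX^{(N)}$ exists almost surely and is a strong solution of (5). ∎

### 3.3 From selections to the inclusion

We need the classical Steiner selection (Aubin and Frankowska, 1990, Section 9.4). Its proof is short enough to include.

**Lemma 8.** Every piecewise Lipschitz $F$ has a piecewise Lipschitz selection.

*Proof.* For a nonempty compact convex set $Q$, put

$$
h_Q(\xi)=\max_{p\in Q}\langle p,\xi\rangle,\qquad s(Q)=\int\xi\,h_Q(\xi)\,\gamma(d\xi),
$$

where $\gamma$ is the standard Gaussian measure on $\mathbb R^n$. The function $h_Q$ is Lipschitz. Wherever it is differentiable, its gradient is the maximizing point $p\in Q$. Integration by parts and convexity therefore give $s(Q)=\int\nabla h_Q\,d\gamma\in Q$.

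Since $|h_Q(\xi)-h_{Q'}(\xi)|\le|\xi|\,\rho_H(Q,Q')$, we have $|s(Q)-s(Q')|\le n\,\rho_H(Q,Q')$. Take $\mu(x)=s(F(x))$. ∎

A function is *tame* if its graph is definable in an o-minimal structure on the real field. We use one standard property: a tame $f:\mathbb R^n\to\mathbb R$ is $C^1$ on a dense open set. This follows from $C^1$ cell decomposition (van den Dries, 1998, Chapter 7, §3).

**Lemma 9.** Let $f$ be tame and locally Lipschitz. If $F=\partial^cf$ is piecewise Lipschitz, then $F$ is single-valued off $\Theta$.

*Proof.* By (2), the function $x\mapsto\operatorname{diam}F(x)$ is continuous on the open set $\mathbb R^n\setminus\Theta$. It vanishes on a dense subset, because $\partial^cf=\{\nabla f\}$ on any open set where $f$ is $C^1$. ∎

We can now state the main result.

**Theorem 10.** Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty compact convex values and linear growth, and be piecewise Lipschitz in the sense of Definition 2.

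1. The inclusion (1) has a strong solution.
2. For every piecewise Lipschitz selection $\mu$ of $F$, equation (5) has a unique solution. This solution is strong and solves (1).
3. If $F$ is single-valued off $\Theta$, the solution of (1) is unique. This holds in particular if $F=\partial^cf$ for a tame, locally Lipschitz $f$.

*Proof.* A selection of $F$ has linear growth, so part 2 is Theorem 7. Lemma 8 provides such a selection $\mu$, which gives part 1.

For part 3, let $X^u$ be any solution of (1). By Corollary 6, $X^u_t\notin\Theta$ a.e., and hence $u_t=-\mu(X^u_t)$ a.e. Thus $X^u$ is the unique solution of (5). The last assertion follows from Lemma 9. ∎

By Remark 3, Theorem 10 contains Corollary 13 and Theorem 15 of Difonzo et al. (2022). The uniqueness in part 3 holds among all solutions of the inclusion, including those not assumed to come from a selection.

## 4. Illustration

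### 4.1 A Double Well on the Line

Take $\sigma=1$ and $f(x)=\big||x|-1\big|$, the potential simulated by Difonzo et al. (2022). Let $b$ be any selection of $-\partial^cf$. Then $|b|\le1$ and

$$
|b(x)-b(y)|\le2\sum_{j\in\{-1,0,1\}}\mathbf 1\{|x-j|\le|x-y|\},
$$

so no truncation is needed. For $g(x)=x-j$, Lemma 5 holds with $K=9$. The Picard map therefore has Lipschitz constant at most $54/k$, and it is a contraction on the whole time axis for $k>54$.

The noise is essential here. For $\sigma=0$, the three paths $0$ and $\pm\min\{t,1\}$ all solve the inclusion from the origin.

### 4.2 A ReLU Unit with Absolute Loss

Given data $(\alpha_j,y_j)\in\mathbb R^n\times\mathbb R$ with $\alpha_j\ne0$, let

$$
f(x)=\sum_{j=1}^J\big|y_j-\max\{0,\langle\alpha_j,x\rangle\}\big| .
$$

This function is semialgebraic and Lipschitz. Its gradient is locally constant off the hyperplanes $\langle\alpha_j,x\rangle=0$ and $\langle\alpha_j,x\rangle=y_j$. In general these hyperplanes cross, and then their union is neither a hypersurface nor a set of positive reach. It is still an exceptional set in the sense of Definition 2, so Theorem 10 gives a unique strong solution.

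## 5. Discussion and Implications

Well-posedness of (1) follows from the same fixed point argument as in the Lipschitz case, with one additional estimate. In (6), the Lipschitz part of the drift costs a multiple of $k^{-2}$, and each piece of the discontinuity costs a multiple of $k^{-1}$. The only stochastic calculus involved is the classical Itô formula. No change of variables, parabolic equation, change of measure or Yamada–Watanabe theorem is needed. Upper semicontinuity, positive reach, orientability and smoothness of the jump play no role.

The argument has two limitations. It uses additive noise, through the bound $|X^u-X^v|\le R$, so it does not recover the results of Leobacher and Szölgyenyi for state-dependent diffusion. It also requires the discontinuities to lie locally on finitely many $C^2$ graphs, so it does not replace Veretennikov's theorem for general measurable drifts. Neither limitation affects the theorem of Difonzo et al.
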